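# Signs of Trouble: The Nonnegativity Conjecture for Multi-Epoch Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix mechanisms make gradient descent differentially private by adding noise that is correlated across steps. With $k$ epochs and $b$ batches per epoch, the best correlation solves a convex program over a Gram matrix with $b2^k$ constraints. Choquette-Choo, McMahan, Rush and Thakurta (2023) conjectured that for prefix sums the solution is entrywise nonnegative. This would make the mechanism designed for scalar contributions valid and optimal for vector contributions too. We show that the conjecture is false. Our starting point is a method from the analysis of neural collapse under class imbalance: solve a relaxed dual, then test its certificate entry by entry. We prove that the certificate passes the test when there is one epoch or one batch, and that the conjecture holds in those cases. However, for *every* $b\ge2$ and *all* sufficiently large $k$, the certificate violates a triangle inequality. The optimal Gram matrix then has a negative entry, and its vector sensitivity strictly exceeds its scalar sensitivity. For two batches we identify a violated inequality and compute the limit of its rescaled violation.

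## 1 Introduction

How should noise be correlated across the steps of a private training run? What structure does the best correlation have when each example is used many times? Does it matter whether an example contributes a number or a vector? These questions determine both how private optimizers are designed and how their guarantees are verified.

The matrix mechanism [12], brought to private learning in [8, 4], turns them into an optimization problem over a positive definite matrix $X$, the inverse of the noise covariance. Choquette-Choo, McMahan, Rush and Thakurta [3] formulated this problem for multiple epochs and met two difficulties. There is one constraint for every sign pattern that an example can contribute. Moreover, these constraints only certify privacy for scalar contributions. Both difficulties disappear if $X$ has nonnegative entries. They therefore imposed $X\ge0$, conjectured that for prefix sums the optimum satisfies it anyway, and left the proof as an open problem [3, Sec. 3].

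This paper resolves that problem: *Is the optimal multi-epoch mechanism for prefix sums always entrywise nonnegative?*

**Contributions.** The answer is no. For every $b\ge2$, the optimum has a negative entry as soon as $k\ge\exp(b^{c_0})$, where $c_0$ is an absolute constant. The conjecture is true when $k=1$ or $b=1$. Thus full-batch training is the only choice of $b$ for which it holds at every number of epochs.

Our approach comes from Thrampoulidis, Kini, Vakilian and Behnia [15]. To find the geometry of classifiers trained on imbalanced classes, they remove an entrywise constraint from a dual program and solve what remains by a singular value decomposition. They then check that the unique relaxed certificate obeys the removed constraint. We use the fact that uniqueness makes such a check decisive in both directions. Here, the removed constraint says that certain correlation matrices are correlations of random *signs*. One violated triangle inequality in the certificate therefore refutes the conjecture, with no need to solve the original program.

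The main difficulty is that we have no closed form for the certificate. We prove instead that its triangle inequalities would bound a certain noise variance independently of $k$, while optimality forces that variance to be at least of order $\log k$. The conflict arises in the first epoch, where the cyclic symmetry between the batches breaks.

**Why the sign matters.** Under the conjecture, one mechanism would be optimal in every gradient dimension. We show that the scalar optimum exceeds its sensitivity budget when used with vectors, and that imposing $X\ge0$ strictly increases the optimal scalar error. These are statements about exact optimality. We do not claim that the gaps are large.

| | Scalar optimum $X^\star$ (the conjecture) | Vector optimum $\hat X$ |
|---|---|---|
| $k=1$ or $b=1$ | nonnegative [Prop. 1] | equals $X^\star$ [Prop. 1] |
| $b=2$, large $k$ | **has a negative entry** [Thm. 2] | nonnegative [Prop. 2] |
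| $b\ge3$, large $k$ | **has a negative entry** [Thm. 2] | differs from $X^\star$ [Thm. 2] |

*Table 1: Our results for prefix sums.*

### 1.1 Related works

The closest work is [3]. Extending the single-epoch analysis of Denisov et al. [4], it derives the dual program. It also shows that scalar and vector sensitivity can differ for some matrices, and that nonnegativity fails for momentum workloads. Prefix sums were left open. The later monograph [14, Sec. 3.3.4] reports that numerically optimized Gram matrices are often nonnegative or have negligible negative entries. We know of no earlier proof or counterexample.

The zero pattern in our program (3) was observed numerically in [3, Fig. 2]; see also [2, 14]. Nikolov and Tang [13] describe the dual for a general sensitivity set in terms of distributions on that set. Our Theorem 1 is a short duality argument in this spirit, and the main novelty is Theorem 2. Other works construct efficient multi-epoch factorizations and bound their error [9, 10, 11]. Such bounds do not determine the signs of the exact optimum.

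Abrahao [1] extends the sign lemma of [15] through an integral formula for the inverse square root. We use the same formula when $k=1$.

### 1.2 Organization

Sec. 2 states the conjecture. Sec. 3 introduces the certificate and treats the cases where the conjecture holds. Sec. 4 gives the refutation, and Sec. 5 lists what remains open. All proofs are in the appendices.

**Notation.** We write $X\ge0$ for entrywise nonnegativity and $\succeq$ for the semidefinite order. The Euclidean and spectral norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The standard basis vectors are $e_i$, and $\mathbf 1_J$ is the indicator vector of a set $J$. Intervals $[i,j]$ of steps consist of integers.

## 2 Problem setup

The *prefix-sum workload* is the $n\times n$ matrix $A$ with columns $a_i=\mathbf 1_{[i,n]}$. Up to the step size and the initial point, it maps a stream $x$ of gradients to the iterates of gradient descent. A matrix mechanism releases $A(x+C^{-1}z)$, where $C$ is invertible and $z$ is isotropic Gaussian noise. With $X=C^TC$ and $W=A^TA$, its expected squared error is proportional to
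$$F(X)=\operatorname{tr}(WX^{-1}).$$

### 2.1 Participation model

**Definition 1** ($(k,b)$-participation [3]). There are $n=kb$ steps. In epoch $t\in[k]$, batch $r\in[b]$ is used at step $i(r,t)=r+(t-1)b$. We let $\pi_r=\{i(r,t):t\in[k]\}$, and we let $t(i)=\lceil i/b\rceil$ be the epoch of step $i$. The $k\times k$ principal submatrix of $X$ on $\pi_r$ is denoted $X_r$.

An example in batch $r$ contributes vectors $g_1,\dots,g_k$ of norm at most one. The squared sensitivity is the largest possible value of $\sum_{t,t'}X_r[t,t']\langle g_t,g_{t'}\rangle$. By convexity, unit vectors attain it. Define the cut polytope and the elliptope [5] by
$$\mathrm{CUT}_k=\operatorname{conv}\{uu^T:u\in\{\pm1\}^k\}\ \subseteq\ \mathcal E_k=\{R\succeq0:R[t,t]=1\ \forall t\}.$$
For scalars, and for vectors of dimension at least $k$, the squared sensitivities are respectively
$$\mathrm{sens}_1^2(X)=\max_{r}\max_{R\in\mathrm{CUT}_k}\langle X_r,R\rangle,\qquad \mathrm{sens}_\infty^2(X)=\max_r\max_{R\in\mathcal E_k}\langle X_r,R\rangle .$$

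### 2.2 Scalar and vector programs

The two optimal mechanisms are
$$X^\star=\arg\min\{F(X):X\succ0,\ \mathrm{sens}_1(X)\le1\},\tag{1}$$
$$X^{\rm vec}=\arg\min\{F(X):X\succ0,\ \mathrm{sens}_\infty(X)\le1\}.\tag{2}$$
Program (1), with its $b2^k$ sign constraints, is the program of [3, Sec. 3].

**Conjecture** ([3]). *For the prefix-sum workload, $X^\star\ge0$.*

## 3 Global structure of the optimum: a certificate and its test

We describe both programs through a simpler one.

**Definition 2** (Certificate). Let
$$\hat X=\arg\min\{F(X):X\succ0,\ \text{each }X_r\text{ is diagonal with trace }1\}.\tag{3}$$
The *certificate* is $\hat V=\hat X^{-1}W\hat X^{-1}$.

**Theorem 1** (Structure of the minimizers). *Let $A$ be any invertible workload. Programs (1)–(3) have unique minimizers, and the following hold.*

*(i) $\hat V[i,j]=0$ whenever $i,j$ lie in different batches. Also, $\hat V_r=\hat v_rR_r$ for some $\hat v_r>0$ and $R_r\in\mathcal E_k$.*

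*(ii) $X^{\rm vec}=\hat X$.*

*(iii) The following are equivalent:*

- *(a) $X^\star_r\ge0$ for all $r$;*
- *(b) $\mathrm{sens}_\infty(X^\star)\le1$;*
- *(c) $X^\star=\hat X$;*
- *(d) $R_r\in\mathrm{CUT}_k$ for all $r$.*

The proof is in Appendix A.1. Two consequences guide the rest of the paper.

**No sign assumption for vectors.** Program (3) has $O(bk^2)$ linear constraints and gives the exact vector optimum for every workload.

**An entrywise test.** Any three signs satisfy $(u_1-u_2)(u_2-u_t)\le0$. By (iii), the conjecture therefore implies the triangle inequalities
$$R_r[1,2]+R_r[2,t]-R_r[1,t]\le1\qquad\text{for all }r,t.\tag{4}$$

**Remark 1** (Relation to neural collapse). Take the SVD $A\hat V^{1/2}=U_1\Lambda U_2^T$. Since $\hat X\hat V\hat X=W$, we have $A\hat X^{-1}A^T=U_1\Lambda U_1^T$ and $\hat V^{1/2}\hat X\hat V^{1/2}=U_2\Lambda U_2^T$. These are the two Gram matrices of the SELI geometry of [15], with $A\hat V^{1/2}$ in place of the label matrix. The certificate plays the role of the class sizes.

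### 3.1 Special case: One epoch or one batch

From now on, $A$ is the prefix-sum workload.

**Proposition 1** ($k=1$ or $b=1$). *If $k=1$ or $b=1$, then $X^\star=\hat X\ge0$.*

## 4 The role of the first epoch

With several batches and many epochs, the test (4) fails.

**Theorem 2** (The conjecture is false). *There is an absolute constant $c_0$ such that, for every $b\ge2$ and $k\ge\exp(b^{c_0})$, some $r\in[b]$ and $t\in[k]$ satisfy*
$$R_r[1,2]+R_r[2,t]-R_r[1,t]>1 .$$
*Consequently:*

*(i) $X^\star[i,j]<0$ for two steps $i,j$ of the same batch.*

*(ii) $\mathrm{sens}_\infty(X^\star)>\mathrm{sens}_1(X^\star)=1$.*

*(iii) Every $X\ge0$ that is feasible in (1) has $F(X)\ge F(\hat X)>F(X^\star)$.*

### 4.1 Two batches

When $b=2$, a violation already involves only the first five epochs of a long run. We can also determine the sign of the vector optimum.

**Proposition 2** ($b=2$). *Suppose $b=2$.*

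*(i) $\hat X\ge0$ for every $k$.*

*(ii) With $\kappa=\frac12\sum_{i=1}^n\sqrt{i/n}$,*
$$\lim_{k\to\infty}\ \frac{\hat v_1}{\kappa^2}\big(R_1[1,2]+R_1[2,5]-R_1[1,5]-1\big)=\frac{16}{315\pi}>0 .$$

Thus, for two batches and many epochs, nonnegativity costs nothing for vectors but has a strictly positive cost for scalars.

### 4.2 Proof sketch

Rescale $\hat X$ so that its diagonal entries $d_i$ have average of order one, and let $Y$ be its inverse. Write the certificate as the Gram matrix of vectors $\xi_i$. By Theorem 1(i), different batches span orthogonal subspaces, and $d_i\xi_i$ is the projection of $a_i$ onto the subspace of its own batch. The proof has three ingredients.

First, $d_i$ is polynomially close to one throughout the first $k^{1/6}$ epochs. A comparison mechanism controls the diagonal on average. The projection identity upgrades this to a pointwise bound.

Second, let $g$ be the sawtooth $(b,b-1,\dots,1)$ in epoch one, minus the average of the same sawtooth over epochs $L+1,\dots,2L$. A test function spread over $\log L$ scales shows that the noise variance $g^TYg$ is at least of order $\log L$.

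Third, (4) bounds $g^TYg$ independently of $L$. In any later epoch a sawtooth begins with a jump. In the first epoch it is just a ramp, and the triangle inequalities control the response of $Y$ to ramps. Taking $L$ to be a small power of $k$ gives a contradiction.

**Remark 2** (Comparison to literature). In [15], symmetry makes the certificate explicit and the entrywise test succeeds. Here we must locate a failure of the test from the optimality conditions alone. Those conditions, in Lemma 1, have the form of the optimality conditions for a quantum measurement [16]. The multiscale test function is the classical logarithmic cutoff of potential theory.

## 5 Outlook

The scalar and vector optima for prefix sums separate in every sufficiently long minibatch run, and the scalar optimum then has negative entries. Three questions remain. We have not optimized the threshold $\exp(b^{c_0})$, and we do not know the smallest counterexample. We have not determined the size of the gaps in Theorem 2. Finally, one can pose the sign question for the vector program (2). We prove $\hat X\ge0$ when $k=1$ or $b\le2$ and leave the other cases open. By Theorem 1, the answer is not needed to compute $\hat X$ or to certify its sensitivity.

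## Roadmap to the appendices

Appendix A proves Theorem 1 and Proposition 1. Appendix B develops the properties of the certificate. Appendix C uses them to prove Theorem 2, and Appendix D treats two batches.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

*Existence and uniqueness.* Since $I\in\mathrm{CUT}_k$, feasible points of all three programs have trace at most $b$. Also, $F(X)\ge\lambda_{\min}(W)/\lambda_{\min}(X)$. Hence the feasible sublevel sets are compact. The second derivative of $F$ in a symmetric direction $\Xi\ne0$ is $2\|AX^{-1}\Xi X^{-1/2}\|_F^2>0$, so the minimizers are unique.

*Proof of (i).* The gradient of $F$ at $\hat X$ is $-\hat V$. It is orthogonal to every direction allowed by (3). These directions include all symmetric changes of entries between different batches, and all traceless diagonal changes within a batch. Hence $\hat V$ vanishes between batches and has constant diagonal within each. Finally, $\hat V\succ0$.

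*Proof of (ii).* The matrix $\hat X$ is feasible in (1) and (2), because $\langle\hat X_r,R\rangle=1$ for all $R\in\mathcal E_k$. By convexity, every $X\succ0$ satisfies
$$F(X)\ge F(\hat X)-\langle\hat V,X-\hat X\rangle=F(\hat X)+\sum_r\hat v_r\big(1-\langle X_r,R_r\rangle\big).\tag{5}$$
The last sum is nonnegative if $X$ is feasible in (2).

*Proof of (iii).* Under (a), every $R\in\mathcal E_k$ satisfies $\langle X_r^\star,R\rangle\le\mathbf 1^TX^\star_r\mathbf 1\le1$, which is (b). The feasible set of (2) is contained in that of (1), so (b) implies (c). Clearly (c) implies (a).

Under (d), the sum in (5) is nonnegative for every $X$ feasible in (1), which gives (c). Conversely, (1) has finitely many affine constraints on an open domain, so the KKT conditions hold at $X^\star$. Under (c), they express each $\hat V_r$ as a nonnegative combination of matrices $uu^T$ with $u\in\{\pm1\}^k$. The diagonal shows that the coefficients sum to $\hat v_r$. This is (d). ∎

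### A.2 Proof of Proposition 1

The matrix $T=W^{-1}$ is tridiagonal with off-diagonal entries $-1$.

Suppose $k=1$. Condition (d) is trivial, so $X^\star=\hat X$, and $\hat V$ is diagonal. Solve $\hat X\hat V\hat X=W$ and use $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+s^2)^{-1}ds$ to get
$$\hat X=\hat V^{-1/2}\big(\hat V^{-1/2}T\hat V^{-1/2}\big)^{-1/2}\hat V^{-1/2}=\frac2\pi\int_0^\infty(T+s^2\hat V)^{-1}\,ds .$$
Each $T+s^2\hat V$ is positive definite with nonpositive off-diagonal entries. It thus equals $c(I-B)$ with $c>0$, $B\ge0$ and $\|B\|<1$. Its inverse $c^{-1}\sum_{j\ge0}B^j$ is nonnegative.

Suppose $b=1$. Then $\hat X$ is diagonal. For $i<j$ we have $W[i,j]=W[j,j]$, so
$$R_1[i,j]=\frac{W[i,j]}{\sqrt{W[i,i]W[j,j]}}=\prod_{l=i}^{j-1}\theta_l,\qquad\theta_l=\sqrt{\frac{n-l}{n+1-l}} .$$
Take independent signs $\sigma_l$ with means $\theta_l$, and set $u_i=\prod_{l<i}\sigma_l$. Then $R_1=\mathbb E[uu^T]$, so (d) holds. ∎

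## B Properties of the certificate

Assume $b\ge2$ and $k\ge\exp(b^{c_0})$. We write $x\lesssim y$ if $x\le b^cy$ for an absolute constant $c$ that does not depend on $c_0$. For fixed $c,\gamma>0$, we have $b^c\log^2n\le k^\gamma$ once $c_0$ is large enough. We use this fact finitely many times.

Set
$$\tau_i=\sqrt{\frac{n+1-i}{n}},\qquad\kappa=\frac1b\sum_i\tau_i,\qquad X=\kappa\hat X,\qquad Y=X^{-1},\qquad v_r=\frac{\hat v_r}{\kappa^2}.$$
Let $d_i=X[i,i]$ and $D=\operatorname{diag}(d_i)$. Define
$$\xi_i=AYe_i,\qquad M_r=\sum_{i\in\pi_r}d_i^{-1}e_ie_i^T,\qquad E_r=Y-M_r .$$
Finally, let $\nabla=A^{-T}$. Thus $(\nabla f)_l=f_l-f_{l+1}$, with $f_{n+1}=0$. We have $\|\nabla\|\le2$ and $f^Tg=\langle\nabla f,Ag\rangle$.

### B.1 Basic facts

**Lemma 1** (Orthogonal decomposition). *Let $P_r$ be the orthogonal projection onto $\operatorname{span}\{\xi_i:i\in\pi_r\}$.*

*(i) The $P_r$ have orthogonal ranges and sum to $I$. The vectors $(\xi_i)_{i\in\pi_r}$ have Gram matrix $v_rR_r$, and they satisfy $P_ra_i=d_i\xi_i$.*

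*(ii) For $i,j\in\pi_r$,*
$$d_id_j\|\xi_i-\xi_j\|^2+(d_i-d_j)^2v_r=\|P_r(a_i-a_j)\|^2\le|i-j| .\tag{6}$$

*(iii) $0\preceq E_r\preceq Y$ and $AE_r=\sum_qP_qA(M_q-M_r)$.*

*(iv) For all vectors $f,g$ and batches $r,s$,*
$$\big(f^T(M_r-M_s)g\big)^2\le4\,\big(\max_qf^TE_qf\big)\,g^TYg .\tag{7}$$

*Proof.* The $\xi_i$ form a basis with Gram matrix $YWY=\hat V/\kappa^2$, so Theorem 1(i) gives the first claims. Next, $a_i=AYXe_i=\sum_jX[j,i]\xi_j$. Since $X_r$ is diagonal, projecting gives $P_ra_i=d_i\xi_i$ for $i\in\pi_r$. Expanding $\|d_i\xi_i-d_j\xi_j\|^2$ gives (ii).

Since $X_r$ is diagonal, we also have $M_rXM_r=M_r$. Hence $E_r=E_rXE_r\succeq0$, while $E_r\preceq Y$ is immediate. Read column by column, (i) says that $AY=\sum_qP_qAM_q$. Subtracting $AM_r=\sum_qP_qAM_r$ gives (iii).

For (iv), write $M_r-M_s=E_s-E_r$ and apply Cauchy–Schwarz to each of the two semidefinite forms. ∎

For $\phi:[k]\to[0,1]$, define $\phi^\uparrow\in\mathbb R^n$ by $\phi^\uparrow_i=d_i\phi(t(i))$. Let $\|\partial\phi\|^2=\sum_{t=1}^k(\phi(t)-\phi(t+1))^2$, with $\phi(k+1)=0$.

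**Lemma 2** (Test vectors that treat all batches equally).

*(i) $|f^TE_r\phi^\uparrow|\le b\,\|\nabla f\|\,\|\phi\|$ for every vector $f$.*

*(ii) If $J$ consists of $b$ consecutive steps, then $|\langle\nabla D\mathbf 1_J,\xi_i\rangle|\le1+2b$ for every $i$.*

*(iii) If $\phi^\uparrow$ is supported in $\Omega$ and $\delta\in[0,1]$, then*
$$\|\nabla\phi^\uparrow\|\le\|\partial\phi\|+2\Big(\sum_{i\in\Omega}(d_i-\delta)^2\Big)^{1/2}.$$

*Proof.* Let $J_1,J_2,\dots$ be disjoint intervals of $b$ steps each, and let $\psi=D\sum_t\alpha_t\mathbf 1_{J_t}$. Each interval contains one step from every batch. So $(M_q-M_r)D\mathbf 1_{J_t}$ is a difference of two basis vectors indexed in $J_t$. Up to sign, $A$ maps it to the indicator of a subset of $J_t$. Hence $\|A(M_q-M_r)\psi\|^2\le b\|\alpha\|^2$. Lemma 1(iii) and the orthogonality of the ranges give
$$\|AE_r\psi\|\le b\|\alpha\| .$$
Taking the intervals to be the epochs proves (i).

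For (ii), take $\psi=D\mathbf 1_J$. Then $\langle\nabla\psi,\xi_i\rangle=(Y\psi)_i=(M_1\psi)_i+(E_1\psi)_i$. The first term is $0$ or $1$, and $\|E_1\psi\|\le2\|AE_1\psi\|\le2b$.

For (iii), split $d_i=\delta+(d_i-\delta)$ and use $\|\nabla\|\le2$ on the second part. ∎

### B.2 The diagonal on average

**Lemma 3.** $\sum_i(d_i-\tau_i)^2\lesssim\log^2n$.

*Proof.* We have $Y\succeq\frac1b\sum_rM_r=\frac1bD^{-1}$, $W[i,i]=n\tau_i^2$ and $\sum_id_i=\sum_i\tau_i=b\kappa$. Therefore
$$F(X)\ge\frac nb\sum_i\frac{\tau_i^2}{d_i}=n\kappa+\frac nb\sum_i\frac{(d_i-\tau_i)^2}{d_i}.\tag{8}$$

*A comparison mechanism.* By Theorem 1(ii), $X$ minimizes $F$ subject to $\mathrm{sens}_\infty^2\le\kappa$. Put $d_i'=\tau_{b\,t(i)}$, and define $M'_r$ from $d'$ as $M_r$ was defined from $d$. With $|H|=(H^2)^{1/2}$, set
$$H_r=AM_r'A^T,\qquad S=H_b+\sum_{r<b}|H_r-H_b|,\qquad Y'=A^{-1}SA^{-T}.$$
Then $Y'\succeq M'_r$ for every $r$, so $Y'\succ0$. Its inverse $X'$ satisfies $(M_r')^{1/2}X'(M_r')^{1/2}\preceq I$. Equivalently, $X'_r\preceq\operatorname{diag}(d'_i)_{i\in\pi_r}$. Since $\tau$ is decreasing, it follows that $\mathrm{sens}_\infty^2(X')\le\sum_t\tau_{bt}\le\kappa$. Also, $\operatorname{tr}H_b=n\sum_t\tau_{bt}\le n\kappa$. Hence
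$$F(X)\le F(X')=\operatorname{tr}S\le n\kappa+\sum_{r<b}\|H_r-H_b\|_* .\tag{9}$$

*The nuclear norms.* The $(j,l)$ entry of $H_r-H_b$ is $u_{\min(j,l)}$, where $u_j=1/d'_j$ if $i(r,t(j))\le j<b\,t(j)$ and $u_j=0$ otherwise. In particular, $0\le u_j\le\sqrt b/\tau_j$. With $G=\operatorname{diag}(u)$, we have
$$H_r-H_b=AG+GA^T-G,\qquad\|G\|_*=\operatorname{tr}(AG)\le\|AG\|_* .$$

Let $A_m$ be the prefix-sum matrix of size $m$. Its block structure gives $\|A_{2m}\|_*\le2\|A_m\|_*+m$, so $\|A_{2^p}\|_*\le(p+1)2^p$. Consider the columns $j$ of $A$ with $2^p\le n+1-j<2^{p+1}$. Apart from zero rows, they form a submatrix of $A_{2^{p+1}}$. They also have $u_j\le\sqrt{bn/2^p}$. Thus
$$\|AG\|_*\le\sum_{0\le p\le\log_2n}\sqrt{bn/2^p}\,(p+2)2^{p+1}\lesssim n\log n .$$

Combining this with (8) and (9) gives $\sum_i(d_i-\tau_i)^2/d_i\lesssim\log n$. If $d_i\ge2$, its term is at least $d_i/4$. So $\max_id_i\lesssim\log n$, and the lemma follows. ∎

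### B.3 The diagonal near the start

**Lemma 4** (Every batch has large weight). *$v_r\gtrsim k^{1/3}$ for every $r$.*

*Proof.* Let $L=\lfloor k^{1/3}\rfloor$. The first half of the run contains at least $k/(5L)$ disjoint windows of $2L$ consecutive epochs. By Lemma 3, the steps $\Omega$ of one window satisfy $\sum_{i\in\Omega}(d_i-\tau_i)^2\lesssim(L/k)\log^2n$. For $i,j\le n/2$ we have $|\tau_i-\tau_j|\le|i-j|/n$. Let $\delta$ be any value of $\tau$ on $\Omega$. Then
$$\sum_{i\in\Omega}(d_i-\delta)^2\lesssim\frac{L\log^2n}{k}+\frac{L^3}{k^2}.$$
For large $c_0$, the left side is therefore at most $1/L$.

Let $t_0$ be the $L$-th epoch of the window, let $\phi(t)=(1-|t-t_0|/L)_+$, and let $f=\phi^\uparrow$. Then $\sum_t\phi(t)=L$, $\|\phi\|^2\le L$ and $\|\partial\phi\|^2\le2/L$. Lemma 2 gives $\|\nabla f\|\le4/\sqrt L$, and hence $f^TE_qf\le4b$ for every $q$.

Take $g=\mathbf 1_{\Omega\cap\pi_r}$ and any $s\ne r$. Then $f^T(M_r-M_s)g=L$. By (7),
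$$\frac{L^2}{16b}\le g^TYg=\Big\langle\nabla g,\sum_{i\in\Omega\cap\pi_r}\xi_i\Big\rangle\le2\sqrt{2L}\cdot2L\sqrt{v_r}.$$
Thus $v_r\gtrsim L$. ∎

**Lemma 5** (Flat start). *Let $\ell=\lfloor k^{1/6}\rfloor$. Then $|d_i-1|\le k^{-1/13}$ for all $i\le b\ell$.*

*Proof.* Let $i\in\pi_r$. By Lemma 3, one of the first $\ell$ steps $j$ of $\pi_r$ has $|d_j-\tau_j|\lesssim\ell^{-1/2}\log n$. Moreover, $|\tau_j-1|\le\ell/k$. By (6) and Lemma 4, $|d_i-d_j|\le\sqrt{b\ell/v_r}\lesssim k^{-1/12}$. Altogether, $|d_i-1|\lesssim k^{-1/12}\log n$, which gives the claim for large $c_0$. ∎

## C Proof of Theorem 2

Now let $L=2^N$ be the largest power of two that is at most $k^{1/13}$. For large $c_0$ we have $2\le L\le\ell/2$. Lemma 5 and (6) show that, for steps $i,j\le2Lb$ of the same batch,
$$|d_i-1|\le1/L,\qquad\|\xi_i-\xi_j\|^2\le4|i-j| .\tag{10}$$
Define
$$z_t=\sum_{r=1}^b(b+1-r)\,e_{i(r,t)},\qquad\bar z=\frac1L\sum_{t=L+1}^{2L}z_t,\qquad g=z_1-\bar z .$$
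The violation of (4) is measured by
$$\Delta_{r,t}=\langle\xi_r-\xi_{r+b},\ \xi_{r+b}-\xi_{i(r,t)}\rangle=v_r\big(R_r[1,2]+R_r[2,t]-R_r[1,t]-1\big).$$
Let $\Delta=\max\{0,\max_{r,t}\Delta_{r,t}\}$. We will show that
$$N\ \lesssim\ g^TYg\ \lesssim\ 1+\Delta .\tag{11}$$

*Lower bound.* For $p=1,\dots,N$, let $\phi_p(t)=(1-(t-1)/2^p)_+$ and $f_p=\phi_p^\uparrow$. Then $\|\phi_p\|^2\le2^p$ and $\|\partial\phi_p\|^2=2^{-p}$. On the support of $f_p$, (10) gives $\sum_i(d_i-1)^2\le b2^p/L^2\le b2^{-p}$. So $\|\nabla f_p\|\lesssim2^{-p/2}$ by Lemma 2(iii). For $p\le p'$ and every $q$, Lemma 2(i) now gives
$$|f_{p'}^TE_qf_p|\lesssim2^{-(p'-p)/2}.$$
Since $E_q$ is symmetric, $f=\sum_pf_p$ satisfies $f^TE_qf\lesssim N$.

The supports of $f$ and $g$ meet only in the first epoch, where $f_i=Nd_i$. Therefore $f^T(M_1-M_b)g=N(b-1)$. Inequality (7) gives $g^TYg\gtrsim N$.

*Upper bound.* For $L<t\le2L$, put $\eta_{r,t}=\xi_r-\xi_{i(r,t)}$. By (10), $\|\eta_{r,t}\|^2\le8Lb$. Also,
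$$AYg=\frac1L\sum_{t=L+1}^{2L}\sum_{r=1}^b(b+1-r)\,\eta_{r,t}.\tag{12}$$
Thus $\|AYg\|\lesssim\sqrt L$. Since $\|\bar z\|^2\le b^3/L$, we get $|\bar z^TYg|\le\|\nabla\bar z\|\,\|AYg\|\lesssim1$.

It remains to bound $z_1^TYg=\langle\nabla z_1,AYg\rangle$ from above. No step precedes the first epoch, so $\nabla z_1=\mathbf 1_{[1,b]}$. The coefficients in (12) are positive and sum to at most $b^2$. It therefore suffices to show, for each $\eta=\eta_{r,t}$, that
$$\langle\mathbf 1_{[1,b]},\eta\rangle\lesssim1+\Delta .\tag{13}$$
Shift the interval so that it starts at step $r$:
$$\mathbf 1_{[1,b]}=(a_r-a_{r+b})-\sum_{l=1}^{r-1}(e_{l+b}-e_l).\tag{14}$$

For a term of the sum, write $e_{l+b}-e_l=\nabla\mathbf 1_J$ with $J=[l+1,l+b]$. By Lemma 2(ii) and (10),
$$|\langle\nabla\mathbf 1_J,\eta\rangle|\le2(1+2b)+2\|(D-I)\mathbf 1_J\|\,\|\eta\|\lesssim1 .$$

For the first term of (14), note that $\eta$ lies in the range of $P_r$. Also, $\langle\xi_r,\eta\rangle=\|\eta\|^2/2$, because the vectors of one batch have equal norms. Lemma 1(i) and (10) give
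$$\begin{aligned}
\langle a_r-a_{r+b},\eta\rangle&=d_{r+b}\langle\xi_r-\xi_{r+b},\eta\rangle+(d_r-d_{r+b})\langle\xi_r,\eta\rangle\\
&=d_{r+b}\big(\|\xi_r-\xi_{r+b}\|^2+\Delta_{r,t}\big)+\tfrac12(d_r-d_{r+b})\|\eta\|^2\\
&\le2(4b+\Delta)+8b .
\end{aligned}$$
This proves (13), and hence (11).

*Conclusion.* By (11), $N\le b^c(1+\Delta)$ for an absolute $c$ that is independent of $c_0$. For large $c_0$ we have $N\ge\frac1{13}\log_2k-1>b^c$. Hence $\Delta>0$, and (4) fails.

Condition (d) of Theorem 1 is therefore false, and so are (a), (b) and (c). The failure of (a) is statement (i). We have $\mathrm{sens}_1(X^\star)=1$, since otherwise scaling up $X^\star$ would reduce $F$. So the failure of (b) is statement (ii). Finally, a nonnegative feasible point of (1) is feasible in (2), by the argument for (a)$\Rightarrow$(b). Its error is thus at least $F(\hat X)$, which exceeds $F(X^\star)$ by uniqueness and the failure of (c). This is statement (iii). ∎

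## D Proof of Proposition 2

### D.1 The vector optimum is nonnegative

Here $k$ is arbitrary. List the odd steps first, and let $\hat D$ be the diagonal part of $\hat X$. Since $T=W^{-1}$ is tridiagonal, $\hat D^{1/2}T\hat D^{1/2}=T_1$, where
$$T_\theta=\begin{bmatrix}\Lambda_1&-\theta B\\-\theta B^T&\Lambda_2\end{bmatrix},$$
the $\Lambda_j$ are positive diagonal matrices, and $B\ge0$. By convexity, $T_\theta\succ0$ on an open interval containing $[0,1]$. Put
$$Z(Q)=\begin{bmatrix}I&Q\\Q^T&I\end{bmatrix},$$
and let $Q(\theta)$ minimize $\operatorname{tr}(T_\theta^{-1}Z(Q)^{-1})$ over $\|Q\|<1$. As in Appendix A.1, the minimizer exists and the Hessian is positive definite. By the analytic implicit function theorem, $Q(\theta)$ is real-analytic on that interval. By (3), $\hat X=\hat D^{1/2}Z(Q(1))\hat D^{1/2}$.

Stationarity says that $Z^{-1}T_\theta^{-1}Z^{-1}$ is block diagonal. Hence so is $ZT_\theta Z$, which means
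$$\Lambda_1Q+Q\Lambda_2=\theta\,(B+QB^TQ).$$
This is a Riccati equation of the type studied in [7]. It gives $Q(0)=0$. By induction on the order, it also shows that every Taylor coefficient of $Q$ at zero is entrywise nonnegative.

Pringsheim's theorem [6, Thm. IV.6] states that a power series with nonnegative coefficients and finite radius of convergence $\rho$ is singular at $\rho$. Every entry of $Q$ is analytic along $[0,1]$, so its Taylor series has radius greater than one. Summing the series at $\theta=1$ gives $Q(1)\ge0$. ∎

### D.2 The limiting violation

We use the notation of Appendices B and C. All limits are as $k\to\infty$ with the indices fixed. By Lemmas 4 and 5, $v_1\to\infty$ and $d_i\to1$. We must find the limit of $\Delta_{1,5}=\langle\xi_1-\xi_3,\xi_3-\xi_9\rangle$.

*Reduction to $P_1$.* Let $w=\xi_1/\sqrt{v_1}$. Lemma 2(ii), with $J=[l+1,l+2]$, gives $w_{l+2}-w_l\to0$ for every $l$. Since $\|w\|=1$, every fixed coordinate of $w$ tends to zero. For odd $i$, (6) gives $\langle\xi_i,\xi_1\rangle=v_1-O(1)$. Hence, for odd $i,j$,
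$$(d_i-d_j)\sqrt{v_1}=\langle a_i-a_j,w\rangle+O(v_1^{-1/2})\to0 .$$
Then (6) shows that $\|\xi_i-\xi_j\|^2-\|P_1(a_i-a_j)\|^2\to0$. By polarization,
$$\Delta_{1,5}-\langle\mathbf 1_{[1,2]},P_1\mathbf 1_{[3,8]}\rangle\to0 .\tag{15}$$

*The limit of $P_1$.* Let $K=A(M_1-M_2)A^T$, which is invertible. By Lemma 1(iii), $P_1K=AE_2A^T\succeq0$ and $P_2K=-AE_1A^T\preceq0$. So $P_1$ commutes with $K$ and is its positive spectral projection. It is therefore also the positive spectral projection of
$$K^{-1}=\nabla\operatorname{diag}\big((-1)^{i+1}d_i\big)\nabla^T .$$
This matrix is tridiagonal. Its $(l,l)$ entry tends to $0$, and its $(l,l+1)$ entry tends to $(-1)^{l+1}$.

Conjugating by the signs $\epsilon=(1,1,-1,-1,1,1,\dots)$ turns the limit into the adjacency operator of the one-sided infinite path. The sine transform diagonalizes that operator, with multiplier $2\cos\theta$. For any fixed finitely supported vector, the moments of its spectral measure converge, by tridiagonality. The limiting measure has compact support and no atom at zero. The method of moments and polarization therefore give
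$$P_1[l,m]\to\epsilon_l\epsilon_m\,\frac2\pi\int_0^{\pi/2}\sin(l\theta)\sin(m\theta)\,d\theta .$$
Evaluating the integrals gives, for $t\ge2$,
$$\langle\mathbf 1_{[1,2]},P_1\mathbf 1_{[2t-1,2t]}\rangle\to\frac1\pi\Big(\frac1{2t-1}-\frac1{2t-3}+\frac2{2t+1}\Big).$$
Summing over $t=2,3,4$ and using (15),
$$\Delta_{1,5}\to\frac1\pi\Big(\frac17-1+\frac25+\frac27+\frac29\Big)=\frac{16}{315\pi}.\qquad∎$$
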